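# On the price of conditioning in stochastic MPC: Exact asymptotics and a dissipativity formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic model predictive control schemes differ in the information on which their chance constraints are conditioned. We study what this choice costs when all causal, possibly randomized controllers are allowed. Let $V_M$ be the optimal average cost if the constraints must hold conditionally on the history up to $M$ steps earlier, and let $V_\infty$ be the unconditional optimum. We consider linear systems with bounded i.i.d. disturbances and compact convex hard constraints. Assuming a strictly feasible fallback controller and bounded densities of the constrained outputs, we prove that $V_M=V_\infty+\kappa/M+o(1/M)$ with a finite $\kappa\ge0$. We determine $\kappa$ if, in addition, the state has a bounded density and the optimal stationary distribution is unique and aperiodic. It is then the least Lagrangian cost of making the state independent of its past, maximized over the multipliers. It is positive exactly if two storage functions for one multiplier differ by more than a constant on the optimal distribution. If that distribution is also ergodic, the gap is exponentially small. For a scalar example, we compute $\kappa>0$ in closed form.

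## I. Introduction

Stochastic model predictive control (SMPC) tolerates constraint violations with a prescribed probability. In closed loop, this specification is incomplete until one states what the probability is conditioned on.

*Conditioning in SMPC:* Schemes based on robust tightening condition on the previous time step [2]–[4]. Indirect feedback SMPC conditions on the initial state [5]. Köhler, Geuss and Zeilinger [1] identified this as the difference between the two frameworks and connected them by a multi-step scheme with a lag $M$. A short lag gives a stronger guarantee. An unconditional constraint even allows a controller to toss one coin at the start and, on one outcome, violate forever. The comparison in [1] concerns particular schemes with a linear tube controller, so it does not separate the cost of the guarantee from the conservatism of the parametrization.

*Performance guarantees:* The usual SMPC bounds compare the closed loop with a fixed linear feedback [1], [2], [5], also when feedback gains are optimized online [6]. In [7], stochastic dissipativity yields near-optimal average performance of indirect feedback. Time-average constraints are treated in [8], [9]. To our knowledge, none of these works determines how the best achievable cost depends on the lag.

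*Contribution:* We determine this dependence to first order in $1/M$.

- With a strictly feasible fallback controller and a density condition on the constrained outputs, $M(V_M-V_\infty)$ converges to a finite limit $\kappa$ (Theorem 1). No ergodicity, uniqueness or convexity of the cost is needed.
- With a bounded state density and a unique, aperiodic stationary optimum, we give a primal and a dual formula for $\kappa$ (Theorem 2). They yield an exact criterion for $\kappa>0$, and the gap is exponentially small in the ergodic case (Corollary 1).

These are limits on what any controller can achieve. The controllers attaining them are randomized, and we do not claim that they are efficiently computable.

We use the occupation measure formulation of constrained control [10], storage functions as in economic MPC [11], [7], and interpolation between control laws [14]. Measuring the distance between optimal regimes by differences of storage functions is an idea from Aubry–Mather and weak KAM theory, see [12] and, for stochastic versions, [13]. Its connection to conditional chance constraints is what we add.

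*Outline:* Sections II and III give the setup and preliminaries. Section IV states the main results, Section V constructs the controllers, and Section VI solves an example. Section VII concludes. The longer proofs are in the appendix.

*Notation:* We write $\mu(f)=\int f\,d\mu$. The total variation distance is $d_{\rm TV}$ and the Prokhorov distance is $d_{\rm P}$. Vector inequalities are element-wise, and $H_{(j)}$ is the $j$-th row of $H$. The constant $C$ may change from line to line and never depends on $M$ or $k$.

## II. Problem setup

Consider
$$x(k+1)=Ax(k)+Bu(k)+Dw(k),\tag{1}$$
where the $w(k)$ are i.i.d. with compact support $\mathcal W$. The matrix $D$ has full column rank, so past disturbances are known.

The pair $z=(x,u)$ must lie in a compact convex set $\mathcal Z$ with state projection $\mathcal X$. We assume $Ax+Bu+D\mathcal W\subseteq\mathcal X$ for all $z\in\mathcal Z$. The stage cost $\ell$ is Lipschitz on $\mathcal Z$. The chance constraints, with violation levels $\varepsilon_j\in(0,1)$, are described by
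$$g_j(x)=\mathbb 1\{H_{(j)}x>1\}-\varepsilon_j,\qquad j=1,\dots,r.$$

Controllers may use independent uniform random numbers $\xi(k)$. Let $\mathcal F_k$ be generated by $w(i),\xi(i)$ with $i<k$; it is trivial for $k\le0$. A *trajectory* is a $\mathcal Z$-valued solution of (1) in which $z(k)$ is measurable with respect to $\mathcal F_k$ and $\xi(k)$. Its initial state may be random. Its average cost is
$$\ell_{\rm avg}(z)=\limsup_{T\to\infty}\frac1T\sum_{k<T}\mathbb E[\ell(z(k))].$$

**Definition 1** (Lag-$M$ guarantee). A trajectory is *lag-$M$ admissible* if it starts at the given state $x_0$ and, almost surely,
$$\mathbb E[g(x(k))\mid\mathcal F_{k-M}]\le0\qquad\text{for all }k\ge0.\tag{2}$$
For $M=\infty$, the expectation is unconditional. The infimum of $\ell_{\rm avg}$ over lag-$M$ admissible trajectories is $V_M$.

The tower property gives $V_1\ge V_2\ge\dots\ge V_\infty$.

**Assumption 1** (Fallback controller). There are a Borel feedback $u_{\rm f}$ with $(x,u_{\rm f}(x))\in\mathcal Z$ on $\mathcal X$, a compact set $\mathcal X_{\rm f}\subseteq\mathcal X$, an integer $N_{\rm f}$ and $\delta>0$ such that:

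(a) On $\mathcal X_{\rm f}$, the feedback is affine with a Schur stable closed-loop matrix $\Phi$. It maps $\mathcal X_{\rm f}$ into its interior for all disturbances.

(b) It steers every $x\in\mathcal X$ into $\mathcal X_{\rm f}$ in $N_{\rm f}$ steps for all disturbances.

(c) Started at $x_0$, it gives $\mathbb E[g_j(x(k))]\le-\delta$ for all $j,k$.

**Assumption 2** (Output density). There is $n_0\ge1$ such that $H_{(j)}x(k+n_0)$ has a conditional density given $\mathcal F_k$, bounded uniformly over $j$, $k$ and all trajectories.

We take $N_{\rm f}\ge n_0$ without loss of generality.

**Remark 1** (Problem setup). Assumption 1(b) restricts operation to a region from which a terminal set is robustly reachable, as in robust MPC. Assumption 2 holds if $w$ has a bounded density and reaches each constrained output no later than $u$ does. Indeed, let $i$ be the first index with $H_{(j)}A^iD\neq0$. Then $H_{(j)}x(k+i+1)$ is a function of $z(k)$ plus the independent term $H_{(j)}A^iDw(k)$.

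**Remark 2** (Existing schemes). The multi-step scheme of [1] treats the $M$ most recent disturbances stochastically and older ones robustly. Its constraint at time $k$ therefore holds on an event of probability at least $1-\varepsilon_j$ that is independent of $\mathcal F_{k-M}$. Hence it satisfies (2), and its cost is at least $V_M$ whenever it operates in $\mathcal Z$. Robust-stochastic MPC and indirect feedback SMPC are the cases $M=1$ and $M=\infty$.

## III. Preliminaries – stationary optimal control

A *flow* is a sequence $m(0),m(1),\dots$ of distributions on $\mathcal Z$ in which the state marginal of $m(i+1)$ is the law of $Ax+Bu+Dw$ for $z\sim m(i)$. It is *feasible* if $m(i)(g)\le0$ for all $i$. The marginals of a trajectory form a flow. Conversely, one *follows* a flow by drawing each input from its conditional distribution given the state.

A distribution $\mu$ is *stationary* if $\mu,\mu,\dots$ is a flow. Define
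$$V(b)=\min\{\mu(\ell):\ \mu\text{ stationary},\ \mu(g)\le b\},\qquad V^\star=V(0).\tag{3}$$

Weak limit points of the time-averaged marginals of a trajectory are stationary, and $g$ is lower semicontinuous. Hence $V_\infty\ge V^\star$. By Assumption 1(c) and compactness, the minimum in (3) exists for $b$ near $0$. The function $V$ is convex, so the multiplier set $\Lambda=-\partial V(0)\subset\mathbb R^r_{\ge0}$ is nonempty, convex and compact.

For $\lambda\in\Lambda$, put
$$L_\lambda=\ell-V^\star+\lambda^\top g.$$
Then $\mu(L_\lambda)\ge0$ for every stationary $\mu$. Every minimizer $\mu^\star$ for $b=0$ satisfies $\mu^\star(L_\lambda)=\lambda^\top\mu^\star(g)=0$.

**Definition 2** (Storage functions). The set $\mathcal H_\lambda$ consists of the bounded, universally measurable $h:\mathcal X\to\mathbb R$ with
$$h(x)\le L_\lambda(x,u)+\mathbb E[h(Ax+Bu+Dw)]\qquad\text{for all }(x,u)\in\mathcal Z.\tag{4}$$

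In the sign convention of [11], the storage function is $-h$. Proposition 2 below shows that $\mathcal H_\lambda$ is nonempty.

## IV. The price of conditioning

### A. First-order law

**Theorem 1.** *Under Assumptions 1 and 2, $V_\infty=V^\star$, and the limit*
$$\kappa=\lim_{M\to\infty}M\,(V_M-V_\infty)$$
*exists and is finite.*

The proof (Appendix C) stretches a good controller for one lag into controllers for all much larger lags. It inserts pauses of arbitrary length that add almost no excess cost.

### B. Formula for the constant

**Assumption 3** (Regular optimum).

(a) The density bound of Assumption 2 holds for the whole vector $x(k+n_0)$.

(b) Problem (3) with $b=0$ has a unique minimizer $\mu^\star(dx,du)=\alpha^\star(dx)\,\varphi^\star(du|x)$.

(c) Under the feedback $\varphi^\star$, the ergodic components of $\alpha^\star$ are aperiodic.

Part (a) holds if $w$ has a bounded density, $(A,D)$ is controllable, and $B=D\Theta$ for some matrix $\Theta$. Indeed, consecutive vectors $\Theta u(i)+w(i)$ then have a bounded joint density, and the later state is a surjective affine function of them. This covers invertible $D$, as well as the system with $D=B$ simulated in [1].

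Part (a) implies Doeblin's condition. By [15, Ch. V, §5], $\alpha^\star$ therefore has finitely many ergodic components,
$$\alpha^\star=\sum_{a=1}^d\pi_a\nu_a,\qquad\pi_a>0,$$
carried by disjoint absorbing sets $\mathcal C_a$. We call them *regimes*. By (c) and the same reference, the state law under $\varphi^\star$ converges to $\nu_a$ exponentially in total variation, uniformly over initial states in $\mathcal C_a$.

Call a trajectory with a finite horizon $T$ an *$\eta$-maneuver* if $x(0)\sim\alpha^\star$ and
$$d_{\rm TV}\big(\mathrm{Law}(x(0),x(T)),\ \alpha^\star\otimes\alpha^\star\big)\le\eta.$$
It returns close to the optimal distribution and has almost forgotten where it started. Define
$$F_\lambda=\lim_{\eta\downarrow0}\ \inf_{\eta\text{-maneuvers}}\ \sum_{k<T}\mathbb E[L_\lambda(z(k))],\qquad S_\lambda=\sum_{a=1}^d\pi_a\sup_{h\in\mathcal H_\lambda}\big(\nu_a(h)-\alpha^\star(h)\big).$$

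**Theorem 2.** *Under Assumptions 1–3, $F_\lambda=S_\lambda$ for every $\lambda\in\Lambda$, and*
$$\kappa=\sup_{\lambda\in\Lambda}F_\lambda=\sup_{\lambda\in\Lambda}S_\lambda.\tag{5}$$

The proof is in Appendix D.

### C. Discussion

According to (5), an optimal controller pays for forgetting its state once every $M$ steps. The next result shows when forgetting is free.

**Corollary 1.** *Under Assumptions 1–3, the following hold.*

1. *$\kappa>0$ if and only if, for some $\lambda\in\Lambda$, two functions in $\mathcal H_\lambda$ have a difference that is not $\alpha^\star$-almost everywhere constant.*
2. *If $d=1$, then $V_M-V_\infty\le Ce^{-cM}$ for some $c>0$ and all large $M$.*
3. *If $d=2$, then*
$$\kappa=\pi_1\pi_2\sup_{\lambda\in\Lambda}\Big[\sup_{h\in\mathcal H_\lambda}(\nu_1-\nu_2)(h)+\sup_{h\in\mathcal H_\lambda}(\nu_2-\nu_1)(h)\Big].\tag{6}$$
4. *If $d\ge2$, then $V$ is affine on a nondegenerate segment centered at $0$.*

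*Proof.* 1) Fix $h_0\in\mathcal H_\lambda$. Subtracting $h_0$ from every $h$ leaves $S_\lambda$ unchanged and makes each supremum nonnegative. Since $\mu^\star(L_\lambda)=0$, inequality (4) is an equality $\mu^\star$-almost everywhere. Thus $h-h_0$ is invariant under the optimal transition kernel, so it is almost everywhere constant on each regime. Hence $S_\lambda=0$ exactly if, for every $h$, none of these constants exceeds their $\pi$-average. This means that they coincide.

2) Apply Proposition 3 below to the stationary trajectory generated by $\varphi^\star$, with $R=\lfloor M/2\rfloor$. The errors $v_k$ are exponentially small by uniform ergodicity.

3) Substitute $\nu_1-\alpha^\star=\pi_2(\nu_1-\nu_2)$ and $\nu_2-\alpha^\star=\pi_1(\nu_2-\nu_1)$.

4) Let $\mu_a=\nu_a\varphi^\star$ and $b=\mu_1(g)-\mu_2(g)$. Each $\mu_a(L_\lambda)$ is zero. For small $|t|$, the distribution $\mu^\star+t(\mu_1-\mu_2)$ is therefore feasible for $V(tb)$, with cost $V^\star-t\lambda^\top b$. This matches the subgradient lower bound. Uniqueness of $\mu^\star$ gives $b\ne0$. ∎

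Under these assumptions, a price of order $1/M$ can thus occur only where the trade-off between cost and violation probability has a flat piece.

## V. Controller construction – references with jumps

This section uses Assumptions 1 and 2.

### A. Conceptual idea

Condition (2) would be easy to meet if the state could occasionally be redrawn at random. We simulate such a process inside the controller and let the plant track it.

A *reference* $\tilde z$ is defined like a trajectory, with the same disturbances, but it may have *jumps*
$$J(k)=\tilde x(k)-A\tilde x(k-1)-B\tilde u(k-1)-Dw(k-1).$$
Tracking errors cause additional violations. We offset these by randomly timed periods of fallback control, at a cost that does not grow with $M$.

### B. Tracking controller

Given causal weights $\theta(k)\in(0,1]$, apply
$$y(k)=\frac{x(k)-(1-\theta(k))\tilde x(k)}{\theta(k)},\qquad u(k)=(1-\theta(k))\tilde u(k)+\theta(k)u_{\rm f}(y(k)).\tag{7}$$
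For $\theta(k)=1$, this is the fallback controller.

**Proposition 1.** *There are $\rho\in(0,1)$ and $C_1\ge1$ with the following property. Suppose that certain times, including $0$, are designated as restarts, and that*

- *$\theta=1$ on $[i,i+N_{\rm f}]$ for each restart $i$;*
- *at each non-restart time $k$, we have $\rho\le\theta(k)/\theta(k-1)\le1/\rho$ and $\theta(k)\ge\min\{1,C_1|J(k)|\}$.*

*Then (7) is well defined from every $x(0)\in\mathcal X$. It gives $z(k)\in\mathcal Z$ and $|z(k)-\tilde z(k)|\le\theta(k)\operatorname{diam}\mathcal Z$.*

*Proof.* Choose $r_0>0$ such that $\mathcal X_{\rm f}$ contains the closed $r_0$-ball around every fallback successor of a point of $\mathcal X_{\rm f}$. Take $(1/\rho-1)\operatorname{diam}\mathcal X\le r_0/2$ and $C_1\ge2/r_0$.

During the $N_{\rm f}$ steps after a restart, $y=x$ follows the fallback controller and reaches $\mathcal X_{\rm f}$. At later times before the next restart, let $y^+$ be the fallback successor of $y(k-1)\in\mathcal X_{\rm f}$, and let $\tilde x^+=\tilde x(k)-J(k)\in\mathcal X$. Linearity gives
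$$y(k)-y^+=\Big(1-\frac{\theta(k-1)}{\theta(k)}\Big)(\tilde x^+-y^+)-\frac{1-\theta(k)}{\theta(k)}J(k).$$
Both terms have norm at most $r_0/2$, so $y(k)\in\mathcal X_{\rm f}$. Finally, $z=(1-\theta)\tilde z+\theta\,(y,u_{\rm f}(y))$ and $\mathcal Z$ is convex. ∎

In particular,
$$g_j(x(k))\le g_j(\tilde x(k))+\mathbb 1\{0<H_{(j)}x(k)-1\le C\theta(k)\}.\tag{8}$$

**Proposition 2.** *There is $C_0$ such that, for every $\lambda\in\Lambda$:*

1. *From every state, some trajectory has $\sum_{k<T}\mathbb E[L_\lambda(z(k))]\le C_0$ for all $T$.*
2. *Every trajectory has $\sum_{k<T}\mathbb E[L_\lambda(z(k))]\ge-C_0$ for all $T$.*
3. *$\mathcal H_\lambda$ contains a Borel function.*

*Proof.* Any trajectory $\tilde z$ can be tracked from any state with $\theta(k)=\min\{1,\rho^{k-N_{\rm f}}\}$. By (8), Assumption 2 and Lipschitz continuity of $\ell$, tracking increases the expected sum of $L_\lambda$ by at most a constant $C_0$. Tracking a stationary optimum proves 1).

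If 2) failed for some $\tilde z$ and $T$, we could track independent copies of $\tilde z$ for $T$ steps each. The average of $L_\lambda$ would be negative. By lower semicontinuity, some stationary $\mu$ would have $\mu(L_\lambda)<0$, a contradiction.

The optimal $T$-step values $W_T(x)$ for the cost $L_\lambda$ are lower semicontinuous, and $|W_T|\le C_0$ by 1) and 2). The Bellman recursion and Fatou's lemma show that $\limsup_TW_T$ satisfies (4). ∎

Call the expected sum of $\ell-V^\star$ over a time interval its *excess*. Since $\lambda\ge0$, Proposition 2 implies that
$$\text{every finite feasible flow has excess at least }-C_0.\tag{9}$$

### C. Restoring the chance constraints

**Proposition 3.** *There are $C,c,R_0>0$ with the following property. Let $M>R\ge R_0$ and $M'=M-R$. Suppose a reference satisfies, almost surely and for all $j,k$,*
$$\mathbb E[g_j(\tilde x(k))\mid\mathcal F_{k-M'}]\le v_k,\qquad\Pr[\,|J(k)|>v_k\mid\mathcal F_{k-M'}]\le v_k,\tag{10}$$
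*with deterministic $v_k\in[0,1]$ and $J(0):=0$. Then*
$$V_M\le\ell_{\rm avg}(\tilde z)+C\Big(\limsup_{T\to\infty}\frac1T\sum_{k<T}v_k+e^{-cR}\Big).$$

The proof is in Appendix B. The resulting controller satisfies (2) exactly at every time.

## VI. Analytical example

Consider $x(k+1)=x(k)+u(k)+w(k)$ with $x_0=0$ and $w$ uniform on $[-\bar w,\bar w]$, where $0<\bar w\le1/4$. The hard constraints are $y:=x+u\in[0,1]$ and $x\in[-\bar w,1+\bar w]$. The constraint $x\le\bar w$ may be violated with probability $\varepsilon$. The cost is $\ell=-x+\beta u^2$ with $0<\beta\le1/6$.

**Proposition 4.** *This example satisfies Assumptions 1–3, with*
$$V_\infty=\beta\bar w^2/3-\varepsilon,\qquad\kappa=2\beta(1-2\bar w)\,\varepsilon(1-\varepsilon).$$
*Moreover, $V_M\ge V_\infty+\kappa/M$ for every $M\ge1$.*

*Proof.* **Part I. Stationary optimum:** The feedback $u_{\rm f}(x)=\varepsilon\bar w-x$ satisfies Assumption 1 with $\mathcal X_{\rm f}=\mathcal X$. The density conditions hold with $n_0=1$.

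Let $f(y)=y(1-y)$ and $s=\beta(1-2\bar w)$. Given $y$, the next state violates with probability $\min\{1,y/(2\bar w)\}\ge y+f(y)$. For $y,y'\in[0,1]$ and $\Delta=y'-y$, symmetry and subadditivity of $f$ give $f(|\Delta|)\le f(y)+f(y')$. Hence
$$\beta(\Delta^2-2w\Delta)\ge s|\Delta|-\beta f(y)-\beta f(y').$$

Consider a trajectory that satisfies the unconditional constraints. Write $\langle\cdot\rangle$ for limits of expected time averages along a common subsequence. Then $\zeta:=\varepsilon-\langle y\rangle\ge\langle f(y)\rangle\ge0$. With $\Delta(k)=y(k)-y(k-1)$, we have $u(k)=\Delta(k)-w(k-1)$, and therefore
$$\ell_{\rm avg}-(\beta\bar w^2/3-\varepsilon)\ge(1-2\beta)\zeta+s\langle|\Delta|\rangle.\tag{11}$$
The unique stationary optimum is thus the mixture of the aperiodic regimes $y\equiv0$ and $y\equiv1$, with weights $1-\varepsilon$ and $\varepsilon$. Denote their state laws by $\nu_1,\nu_2$. Since $L_\lambda$ has mean zero in each regime, $\Lambda=\{1\}$.

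**Part II. Lower bound:** Condition (2) implies $\mathbb E[y(k)y(k+M)]\le\varepsilon\,\mathbb E[y(k)]$. Using $|y'-y|\ge(2y-1)(y-y')$, we get
$$M\langle|\Delta|\rangle\ge\langle|y(k+M)-y(k)|\rangle\ge2\langle y^2\rangle-2\varepsilon\langle y\rangle\ge2\varepsilon(1-\varepsilon)-4\zeta.$$
As $1-2\beta\ge4s$, inequality (11) gives $V_M-V_\infty\ge2s\varepsilon(1-\varepsilon)/M$.

**Part III. Exact constant:** Integrate (4) over $x\sim\nu_1$, choosing $y=1$ if $x>\bar w-t$ and $y=0$ otherwise. Dividing by the switching probability gives $(\nu_1-\nu_2)(h)\le s+\beta t$. Symmetrically, $(\nu_2-\nu_1)(h)\le s+\beta t$. Letting $t\downarrow0$ in (6) yields $\kappa\le2s\varepsilon(1-\varepsilon)$. ∎

Redrawing the regime every $M$ steps costs $2\beta\varepsilon(1-\varepsilon)/M$, which is not optimal. Waiting for a favorable disturbance before switching saves the factor $1-2\bar w$.

The example also separates the two sources of conservatism. For $\varepsilon\le1/2$, the schemes in [1] keep a nominal state at or below $\bar w$ and add a zero-mean error. Their cost is then at least $-\bar w$ for every lag and tube gain. For small $\bar w$, they lose almost $\varepsilon$, whereas the guarantee itself costs only $O(1/M)$.

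## VII. Conclusion

Under Assumptions 1 and 2, conditioning with lag $M$ costs $\kappa/M+o(1/M)$. For a unique aperiodic optimum with bounded state density, $\kappa$ is the cost of forgetting the state and is determined by the storage functions. A comparably explicit formula for periodic or non-unique optima remains open, as does a tractable receding horizon scheme that attains $\kappa$.

## Appendix

### A. Standard results

- *Coupling* [16]: If $d_{\rm P}(\alpha,\alpha')<\eta$, there is a coupling with $\Pr[|X-X'|>\eta]\le\eta$.
- *Recurrence* [17, Ch. 1]: A continuous self-map of a nonempty compact metric space has a uniformly recurrent point, that is, one whose return times to each of its neighborhoods have bounded gaps.
- *Minimax* [18]: For a continuous biaffine function on a product of convex sets, one of them compact, infimum and supremum commute.
- *Dynamic programming* [19, Ch. 7–8]: Finite-horizon problems with bounded Borel costs, including stopping problems, have universally measurable values that satisfy the Bellman recursion. They have universally measurable $\eta$-optimal policies for every $\eta>0$.

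### B. Proof – Proposition 3

**Part I. Controller:** Two fallback trajectories driven by the same disturbances differ by at most $C\|\Phi^{k-N_{\rm f}}\|$ at time $k\ge N_{\rm f}$. By Assumptions 1(c) and 2, there is thus $N_0\ge N_{\rm f}$ such that $N_0$ fallback steps from any state give $\mathbb E[g_j]\le-\delta/2$.

Let $N\ge2N_0$ satisfy $e^{1/N}\le\rho^{-1/2}$; it is fixed in Part III. Put $R_0=2N$, increase $v_0$ to $1$, and define
$$q_k=\max\Big\{\rho^{R/2},\ \sup_{i\ge0}v_ie^{-|k-i|/N}\Big\}.$$
Then $v_k\le q_k\le1$ and $q_i\le e^{|k-i|/N}q_k$.

Call time $i$ an *alarm* if $|J(i)|>v_i$. In addition, *mark* time $i$ with probability $q_i$, by a draw at time $i$ that is independent of everything else. Use (7) with
$$\theta(k)=\min\Big\{1,\ \max\Big\{C_1q_k,\ \max_{\text{alarms }i\le k}\rho^{k-i-N_{\rm f}},\ \max_{\text{marks }i\le k}\rho^{k-i-N}\Big\}\Big\}.$$
Proposition 1 applies, with alarms and marks as restarts.

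**Part II. Performance bound:** Summing geometric series gives $\mathbb E[\theta(k)]\le C_Nq_k$, where $C_N$ depends on $N$. The limiting average of $q_k$ is at most $\rho^{R/2}$ plus $C_N$ times that of $v_k$. Lipschitz continuity of $\ell$ yields the claimed cost bound.

**Part III. Chance constraint satisfaction:** Time $0$ is always marked. For $k\le N$, the fallback controller is therefore in use and $\mathcal F_{k-M}$ is trivial, so (2) holds.

Let $k>N$ and $\mathcal G=\mathcal F_{k-M}$. Let $I$ be the event that $[k-N,k-N_0]$ contains a mark. It is independent of $\mathcal G$ and the reference jointly. On $I$, the last $N_0$ inputs are fallback inputs, so
$$\mathbb E[g_j(x(k))\mid\mathcal G,I]\le-\delta/2.\tag{12}$$
If $\Pr[I^c]=0$, we are done. Otherwise, $\Pr[I^c]=\prod_{i=k-N}^{k-N_0}(1-q_i)$ gives
$$\frac{\Pr[I]}{\Pr[I^c]}\ge\sum_{i=k-N}^{k-N_0}q_i\ge\frac{Nq_k}{2e}.\tag{13}$$

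Now condition on $I^c$. Alarms and marks before $k-R$ contribute at most $\rho^{R-N}\le q_k$ to $\theta(k)$. For $i\ge k-R$, we have $\mathcal G\subseteq\mathcal F_{i-M'}$, so (10) bounds the probability of an alarm by $q_i$. Hence
$$\mathbb E[\theta(k)\mid\mathcal G,I^c]\le(C_1+1)q_k+\sum_{i\le k}q_i\rho^{k-i-N_{\rm f}}+\sum_{k-N_0<i\le k}q_i+\sum_{i<k-N}q_i\rho^{k-i-N}\le C_2q_k.$$
The constant $C_2$ does not depend on $N$. For the last sum, this follows from $q_{k-N-t}\le e\rho^{-t/2}q_k$.

Let $\theta'(k)\le\theta(k)$ be the weight obtained by ignoring alarms in $[k-n_0,k]$. Such an alarm forces $\theta(k)=1$, so the conditional probability that one occurs is at most $C_2q_k$. Given all marks, $\theta'(k)$ is $\mathcal F_{k-n_0}$-measurable, and Assumption 2 bounds the probability of $0<H_{(j)}x(k)-1\le C\theta'(k)$ by a multiple of $\theta'(k)$. With (8) and (10), we obtain
$$\mathbb E[g_j(x(k))\mid\mathcal G,I^c]\le C_3q_k,$$
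where $C_3$ is also independent of $N$. Together with (12) and (13),
$$\mathbb E[g_j(x(k))\mid\mathcal G]\le\Pr[I^c]\,q_k\Big(C_3-\frac{\delta N}{4e}\Big).$$
Choosing $N\ge4eC_3/\delta$ proves (2). ∎

### C. Proof – Theorem 1

Here and in Appendix D, Proposition 3 is used with $R=\lceil\sqrt M\rceil$. Thus $M'/M\to1$ and $Me^{-cR}\to0$.

**Part I. Order of the gap:** Let the reference follow a stationary optimum, and redraw its state independently every $M'$ steps. Then (10) holds with $v_k=1$ at the redraws and $v_k=0$ otherwise. Hence $V^\star\le V_\infty\le V_M\le V^\star+C/M$ for large $M$.

It follows that $V_\infty=V^\star$ and that $\kappa_-=\liminf_MM(V_M-V^\star)$ is finite. It remains to bound the limit superior by $\kappa_-$.

**Part II. Extraction of a finite tree:** Fix an integer $K\geq 1$ and $\eta\in(0,1/3)$. Choose $M_l\to\infty$ and lag-$M_l$ admissible trajectories $z^l$ with $M_l(\ell_{\rm avg}(z^l)-V^\star)\to\kappa_-$. Put $G_l=\lceil\sqrt{M_l}\rceil$ and $P_l=M_l+G_l$.

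By averaging, $z^l$ has excess at most $(K+1)\kappa_-+o(1)$ on some interval of length $(K+1)P_l$. Let $\sigma^l(k)$ be the excess accumulated in this interval before time $k$. By (9), $\sigma^l$ is uniformly bounded, and
$$\sigma^l(k')-\sigma^l(k)\le(K+1)\kappa_-+2C_0+o(1)\qquad\text{for }k\le k'.\tag{14}$$
Split the interval into pieces $b=0,\dots,K$ of length $P_l$. Call the first $G_l$ times of piece $b$ *window $b$*. Times in different windows are at least $M_l$ apart.

Passing to subsequences in $l$, we construct for each $b$:

- a time $t_b^l$ in window $b$;
- a finite set $\mathcal S_b$ of nodes;
- disjoint events $E_s^l$, $s\in\mathcal S_b$, with $\Pr[E_s^l]\to\omega_s>0$ and $\sum_{s\in\mathcal S_b}\omega_s=1$.

The set $\mathcal S_0$ has one node, whose event is the whole space. For $b\ge1$, the events belong to $\mathcal F_{t_{b-1}^l}$. By (2), the laws of $z^l(k)$ given $E_s^l$ therefore form a feasible flow from window $b$ onward.

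Suppose that $\mathcal S_b$ and its events are given. The vectors
$$Y^l(k)=\Big(\sigma^l(k),\ \big(\mathrm{Law}(z^l(k)\mid E_s^l)\big)_{s\in\mathcal S_b}\Big)$$
lie in a compact metric space. Consider all coordinate-wise subsequential limits of $(Y^l(t^l+i))_{i\ge0}$, where $t^l$ lies in window $b$ and its distance to the end of the window tends to infinity. The set of these limits is nonempty and shift-invariant. It is closed by a diagonal argument. It therefore contains a uniformly recurrent sequence $(\sigma(i),(m_s(i))_s)_{i\ge0}$. Pass to a subsequence and times $t_b^l$ that generate it.

Each $m_s$ is a feasible flow, by lower semicontinuity of $g$. Let $\alpha_s(i)$ be its state marginals and $e_s(T)$ its excess over the first $T$ steps. Then $\sum_s\omega_se_s(T)=\sigma(T)-\sigma(0)$. Call $T$ *good for level $b$* if
$$\sum_{s\in\mathcal S_b}\omega_se_s(T)\le\eta,\qquad d_{\rm P}(\alpha_s(T),\alpha_s(0))<\eta\quad\text{for all }s\in\mathcal S_b.\tag{15}$$
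By uniform recurrence, the good times have bounded gaps. By (9) and (15), each $e_s(T)$ is bounded over good $T$.

If $b<K$, partition $\mathcal X$ into finitely many Borel cells $\mathcal B_a$ of diameter at most $\eta$, with boundaries that are null for all $\alpha_s(0)$. Set
$$E_{(s,a)}^l=E_s^l\cap\{x^l(t_b^l)\in\mathcal B_a\},\qquad\mathcal S_{b+1}=\{(s,a):\alpha_s(0)(\mathcal B_a)>0\}.$$
The probabilities of these events converge to $\omega_s\,\alpha_s(0)(\mathcal B_a)$. This completes the recursion.

**Part III. Stretching:** For $s\in\mathcal S_b$, write $\alpha_s^l=\mathrm{Law}(x^l(t_b^l)\mid E_s^l)$. Take $l$ so large that, at every node, $d_{\rm P}(\alpha_s^l,\alpha_s(0))<\eta$ and the cells with $(s,a)\notin\mathcal S_{b+1}$ have total $\alpha_s^l$-probability below $\eta$.

For large $M$, let $T_b$ be the largest good time for level $b$ not exceeding $M'-4P_l$. The reference repeats the cycle
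$$\text{hold }0,\ \text{switch }0,\ \text{hold }1,\ \dots,\ \text{switch }K-1,\ \text{hold }K.$$
Each cycle starts with an independent draw from $\alpha_s(0)$ at the root $s$. A *hold* at $s\in\mathcal S_b$ follows $m_s$ for $T_b$ steps. The subsequent *switch* has three stages.

1. Couple the current state, which has law $\alpha_s(T_b)$, to a point with law $\alpha_s^l$. Their distance exceeds $2\eta$ with probability at most $2\eta$. Let $\mathcal B_a$ be the cell containing that point.
2. Draw the reference state afresh from $\alpha_s^l(\cdot\mid\mathcal B_a)$. Follow the flow $\mathrm{Law}(z^l(k)\mid E_{(s,a)}^l)$ for $t_b^l\le k<t_{b+1}^l$. This takes at most $2P_l$ steps.
3. If $(s,a)\in\mathcal S_{b+1}$, make it the next node and jump to the law $\alpha_{(s,a)}(0)$ by the coupling of Appendix A. Otherwise, move to a fixed node $s'\in\mathcal S_{b+1}$ and draw from $\alpha_{s'}(0)$.

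To verify (10), let $\tau$ be the first time of switch $b-1$, or the start of the cycle if $b=0$. Condition on $\mathcal F_\tau$ and on the node $s\in\mathcal S_b$. Because of the fresh draw at $\tau$, the marginals during hold $b$ are $m_s(i)$. Averaging over the cell, the marginals during switch $b$ are $\mathrm{Law}(z^l(k)\mid E_s^l)$. Both flows are feasible. The jumps at the two ends of switch $b$ each exceed $3\eta$ with conditional probability at most $2\eta$.

All these times are at most $\tau+T_b+4P_l\le\tau+M'$. By the tower property, (10) holds with $v_k=1$ at the start of a cycle, $v_k=3\eta$ at both ends of each switch, and $v_k=0$ otherwise.

**Part IV. Performance bound:** The probability of visiting node $s$ does not depend on $M$ and tends to $\omega_s$ as $l\to\infty$. By (15) and the boundedness of $e_s$, each hold has excess at most $\eta+o(1)$, uniformly in $M$.

For switch $b$, apply (9) on $[t_b^l,t_{b+1}^l)$, conditionally on each $E_s^l$ and on the complement of their union. With (14), this shows that the conditional excesses given $E_s^l$ are bounded in $l$. It also shows that their sum, weighted by $\Pr[E_s^l]$, is at most $\sigma^l(t_{b+1}^l)-\sigma^l(t_b^l)+o(1)$. Replacing these weights by the visiting probabilities changes the sum by $o(1)$.

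Summing over $b$ and using (14), we can fix $l$ such that a cycle has excess at most $(K+1)(\kappa_-+\eta)+2C_0+1$. As $M\to\infty$, the cycle length is $(K+1)M'-O(1)$. Proposition 3 gives
$$\limsup_{M\to\infty}M(V_M-V^\star)\le\kappa_-+\eta+\frac{2C_0+1+C(1+6K\eta)}{K+1}.$$
Let $K\to\infty$ and then $\eta\downarrow0$. ∎

### D. Proof – Theorem 2

**Part I. $\kappa\ge S_\lambda$:** Fix $\lambda\in\Lambda$ and $h_1,\dots,h_d\in\mathcal H_\lambda$. For this part, extend the sets $\mathcal C_a$ to a partition of $\mathcal X$. Let $z$ be lag-$M$ admissible with $\ell_{\rm avg}(z)\le V_M+M^{-2}$.

Independently of $z$ and of each other, draw $t$ uniformly from $\{n_0,\dots,n_M\}$ and $T$ uniformly from $\{M,\dots,M+R-1\}$. For sufficiently large $n_M$, both $z(t)$ and $z(t+T)$ have expected stage cost at most $V^\star+o(1)$, and
$$\mathbb E\Big[\sum_{k=t}^{t+T-1}(\ell(z(k))-V^\star)\Big]\le\kappa+o(1).\tag{16}$$

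Every limit point of the law of $z(t)$ is stationary, feasible and optimal. Hence this law converges to $\mu^\star$. The state densities are uniformly bounded, so weak convergence of state laws implies convergence of the integrals of all bounded measurable functions. In particular, $\Pr[x(t)\in\mathcal C_a]\to\pi_a$.

Take a joint limit point of the laws of $z(t+T)$ given $x(t)\in\mathcal C_a$, for $a=1,\dots,d$. Each limit is stationary because $R\to\infty$, and feasible by (2). Each thus has cost at least $V^\star$, while the $\pi$-average of these costs is at most $V^\star$. By uniqueness, every limit equals $\mu^\star$.

Since $\mathbb E[g(x(k))]\le0$, inequality (4) bounds the left side of (16) from below by
$$\sum_a\mathbb E\Big[\mathbb 1\{x(t)\in\mathcal C_a\}\big(h_a(x(t))-h_a(x(t+T))\big)\Big]\ \longrightarrow\ \sum_a\pi_a\big(\nu_a(h_a)-\alpha^\star(h_a)\big).$$
Hence $S_\lambda\le\kappa<\infty$.

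**Part II. $F_\lambda=S_\lambda$:** The same use of (4) along an $\eta$-maneuver, with $\eta\downarrow0$, gives $F_\lambda\ge S_\lambda$.

For the converse, fix a Borel $h_0\in\mathcal H_\lambda$ and define the rotated cost
$$\tilde L(z)=L_\lambda(z)+\mathbb E[h_0(Ax+Bu+Dw)]-h_0(x)\ge0.$$
It vanishes $\mu^\star$-almost everywhere. After removing null sets, we may assume that each $\mathcal C_a$ is absorbing and that $\varphi^\star$ incurs no rotated cost on it. Put
$$s_a=\sup_{h\in\mathcal H_\lambda}(\nu_a-\alpha^\star)(h-h_0).$$
Then $s_a\ge0$ and $\sum_a\pi_as_a=S_\lambda$, so each $s_a$ is finite.

Fix $a$. Consider trajectories with $x(0)\sim\nu_a$ and bounded, possibly randomized stopping times $\tau$. Let $\Gamma$ be the convex set of the resulting pairs $(\tilde c,p)$, where
$$\tilde c=\mathbb E\Big[\sum_{k<\tau}\tilde L(z(k))\Big],\qquad p_b=\Pr[x(\tau)\in\mathcal C_b],\quad b=1,\dots,d.$$

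For $\psi\in\mathbb R^d$, let $f_\psi(x)$ be the optimal value of the stopping problem with running cost $\tilde L$ and terminal cost $\sum_b\psi_b\mathbb 1_{\mathcal C_b}$. It is the bounded decreasing limit of the finite-horizon values. The Bellman recursion gives $h_0+f_\psi\in\mathcal H_\lambda$, and stopping immediately gives $\alpha^\star(f_\psi)\le\psi^\top\pi$. Therefore
$$\inf_\Gamma\big[\tilde c+\psi^\top(p-\pi)\big]=\nu_a(f_\psi)-\psi^\top\pi\le(\nu_a-\alpha^\star)(f_\psi)\le s_a.$$
The minimax theorem on $\|\psi\|_\infty\le Q$ yields $\inf_\Gamma[\tilde c+Q\|p-\pi\|_1]\le s_a$ for every $Q$. As $\tilde c\ge0$, for every $\eta>0$ some stopped trajectory has
$$\tilde c\le s_a+\eta,\qquad\|p-\pi\|_1\le\eta.\tag{17}$$

We now build a maneuver from $x(0)\sim\alpha^\star$.

1. Apply $\varphi^\star$ until the state law from every point of each $\mathcal C_a$ is within $\eta$ of $\nu_a$.
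2. In regime $a$, run the controller from (17).
3. If it stops in some $\mathcal C_b$, apply $\varphi^\star$ again. Otherwise, which has probability at most $\eta$, use the controller of Proposition 2, item 1. Its rotated cost is bounded uniformly in the horizon.

For a large common horizon, this is a $3\eta$-maneuver with rotated cost at most $S_\lambda+C\eta$. Its initial and final state laws differ by at most $3\eta$, so undoing the rotation changes the cost by $O(\eta)$. Hence $F_\lambda\le S_\lambda$.

**Part III. A maneuver for all multipliers:** Let $\bar g=\mu^\star(g)\le0$ and $F=\sup_\lambda F_\lambda$. To an $\eta$-maneuver, associate its excess $e$ and the vector
$$\gamma=\sum_{k<T}\big(\mathbb E[g(x(k))]-\bar g\big).$$
Its $L_\lambda$-cost is $e+\lambda^\top\gamma$.

Prefixing a maneuver with steps of $\varphi^\star$ leaves $(e,\gamma)$ unchanged and does not increase the total variation distance in its definition. Two maneuvers can thus be given equal horizons and mixed, so the set of pairs $(e,\gamma)$ is convex. By the minimax theorem, some $\eta$-maneuver satisfies
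$$e+\chi\le F+\eta,\qquad\chi:=\max_{\lambda\in\Lambda}\lambda^\top\gamma.$$
Fix this maneuver and its horizon $T$.

The directional derivative of $V$ at $0$ in direction $-\gamma$ equals $\chi$. Hence there are $t>0$ and a stationary $\mu'$ with
$$\mu'(g)\le-t\gamma,\qquad\mu'(\ell)\le V^\star+t(\chi+\eta).$$

**Part IV. $\kappa\le F$:** The maneuver need not satisfy the chance constraints. We spread its violations by a random delay and cancel them using $\mu'$.

Fix $G>T$ and put $\vartheta=1/(1+tG)$. The reference consists of blocks of length $M'-G-T$, each entered with state law $\alpha^\star$. In each block, it independently chooses one of two branches.

- With probability $\vartheta$, it jumps to an independent draw from $\mu'$ and follows $\mu'$ for $G+T$ steps. It then jumps to an independent draw from $\alpha^\star$.
- Otherwise, it applies $\varphi^\star$ for a number of steps uniform on $\{0,\dots,G-1\}$ and runs the maneuver. It then jumps to the law $\alpha^\star$ by a maximal coupling, taken conditionally on the initial state of the maneuver. This jump is nonzero with probability at most $\eta$.

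In both branches, it applies $\varphi^\star$ for the rest of the block.

Let $\tau$ be the start of a block. From time $\tau+G+T$ until the next block begins, the state has law $\alpha^\star$ given $\mathcal F_\tau$. Offset $G+T$ of the next block is time $\tau+M'$. All conditional expectations in (10) therefore equal their unconditional values.

At offsets $i$ with $T\le i<G$, the mean of $g$ is
$$\vartheta\mu'(g)+(1-\vartheta)\Big(\bar g+\frac\gamma G\Big)\le\Big(\frac{1-\vartheta}G-\vartheta t\Big)\gamma=0.$$
At the other $2T$ offsets below $G+T$, each component is at most $\vartheta+T/G$. At later offsets, the mean is $\bar g$. Including the jump probabilities, the $v_k$ can be chosen with sum at most
$$\eta+2\vartheta+2T(\vartheta+T/G)$$
per block. The excess per block is at most $(1-\vartheta)e+\vartheta(G+T)\,t\,(\chi+\eta)$.

Apply Proposition 3, let $M\to\infty$, and then let $G\to\infty$. Since $\vartheta\to0$ and $\vartheta(G+T)t\to1$,
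$$\kappa\le e+\chi+\eta+C\eta\le F+(C+2)\eta.$$
Letting $\eta\downarrow0$ and combining with Parts I and II proves (5). ∎
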